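# Hellinger Distance to Independence Is an Average of Single-Linkage Criteria, up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every joint distribution of finitely many finite-valued variables has a random partition of the variables with the following property. For every clustering, the probability that the clustering splits a block of the partition is within a universal constant factor of the squared Hellinger distance to the nearest distribution with independent clusters. A generative criterion is thus approximated by an average of single-linkage criteria, with a loss that does not depend on the number of variables, the alphabets, or the number of clusters. For mutual information, which is the minimum description length (MDL) criterion on 2-clusterings, we obtain a factor $O(\log N)$ on data sets with $N$ rows, and we show that $\Omega(\log N/\log\log N)$ can be necessary. On data sets the partition can be sampled with polynomially many real arithmetic operations. This gives a randomized constant-factor approximation to the Hellinger-optimal $k$-clustering for each fixed $k$. The construction is a randomized version of Queyranne's contraction of pendant pairs.

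## 1 Introduction

A clustering criterion is usually built either from distances between the elements or from a probability model for them. Narasimhan, Jojic and Bilmes [1] studied one of each kind: single linkage, which looks only at the closest pair of separated elements, and MDL, which measures the dependence between the clusters. They showed that Queyranne's algorithm [2, 3] finds the best 2-clustering for both, remarked on how surprising this is, and proposed conic combinations as a way of building further criteria. This raises the question of whether the two kinds of criteria are really different. Can the dependence in an arbitrary generative model be expressed as a conic combination of single-linkage criteria?

We show that it can, up to a universal constant, when dependence is measured in Hellinger distance. Let $p$ be the joint law of finitely many finite-valued variables. For a clustering $\Pi$ of the variables, let $\delta(\Pi)$ be the squared Hellinger distance from $p$ to the nearest law with mutually independent clusters. (With relative entropy in place of Hellinger distance, this would be the MDL criterion minus the constant $H(p)$.) We construct one random partition $\mathcal R$ of the variables such that

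$$\tfrac29\,\delta(\Pi)\;\le\;\Pr[\Pi\text{ splits a block of }\mathcal R]\;\le\;600\,\delta(\Pi)\qquad\text{for every }\Pi .$$

For each outcome of $\mathcal R$, the event in the middle is a single-linkage criterion with similarities 0 and 1. No graphical structure, positivity or weak dependence is assumed of $p$. It follows that every linear inequality valid for all single-linkage criteria holds for $\delta$ up to a constant. For example, $O(\log n)$ fixed bipartitions of $n$ variables determine the distance to full independence within a constant factor.

For mutual information on 2-clusterings, we determine the loss almost exactly. It is $O(\log N)$ for the empirical law of $N$ rows, and can be $\Omega(\log N/\log\log N)$. Our general construction takes exponential time, but for empirical laws we give a version that is polynomial in the real arithmetic model.

The closest earlier results approximate submodular functions by cuts. Devanur et al. [4] approximate every nonnegative symmetric submodular function vanishing on the empty set by a graph cut, within a factor $n-1$. Beideman et al. [5] show that even hypergraph cuts must lose $\Omega(n^{1/3}/\log^2 n)$ in general. Conic combinations of single-linkage criteria form a larger class, the hedge cut functions of Ghaffari, Karger and Panigrahi [6]. Random partitions that encode dependence are classical for special models, such as ferromagnetic Potts models [7].

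Our proof borrows from quantum information the idea of permuting several copies of a tensor on subsets of its coordinates. Harrow and Montanaro [8] used this to test for a given product structure, and Bouland, Giurgică-Tiron and Wright [9] used it to locate an exact one. From [2] we take the strategy of repeatedly merging a pair that no cheap cut separates. The new step is to show that such pairs always exist for three copies of $\sqrt p$, after suitable random projections, and with a constant threshold for "cheap".

## 2 Background and Notation

Let $S$ be a set of $n$ finite-valued random variables with joint law $p$. A *clustering* $\Pi=\{S_1,\dots,S_k\}$ is a partition of $S$, and a set $A\subseteq S$ also stands for the clustering $\{A,S\setminus A\}$. We say that $\Pi$ *splits* a partition $\mathcal R$ if some block of $\mathcal R$ meets two clusters.

Given symmetric similarities $w(s,t)\ge0$, the *single-linkage cost* of $\Pi$ is the largest $w(s,t)$ with $s,t$ in different clusters, or zero if there is no such pair. When $w$ is a constant minus a distance, minimizing this cost maximizes the separation used in [1]. The indicator that $\Pi$ splits $\mathcal R$ is a single-linkage cost. Conversely, every single-linkage cost equals $\int_0^\infty \mathbf 1[\Pi\text{ splits }\mathcal R_\tau]\,d\tau$, where $\mathcal R_\tau$ is the set of components of the graph $\{w>\tau\}$. So the two families have the same conic combinations. We say that $G$ approximates $F$ *within a factor* $D$ if $G\le F\le DG$.

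The squared Hellinger distance is $h^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$. The function $h$ is a metric and does not increase under marginalization. We define

$$\delta(\Pi)=\min_{q_1,\dots,q_k}h^2(p,\;q_1\times\dots\times q_k),$$

where $q_i$ ranges over the laws of the variables in $S_i$. Replacing the two optimal factors by the marginals of $p$, one at a time, and using the triangle inequality gives

$$\delta(A)\le h^2(p,\;p_A\times p_{S\setminus A})\le9\,\delta(A).\tag{1}$$

We will work with tensors. Let $V_s$ be a finite-dimensional **real** inner product space for each $s\in S$, and let $V_T=\bigotimes_{s\in T}V_s$. For a unit vector $\Phi\in V_S$, put

$$\omega_\Phi(\Pi)=\max\langle\Phi,\varphi_1\otimes\dots\otimes\varphi_k\rangle^2,\qquad \varepsilon_\Phi(\Pi)=1-\omega_\Phi(\Pi),$$

where the maximum is over unit vectors $\varphi_i\in V_{S_i}$. If $A$ is a union of clusters, then $\varepsilon_\Phi(A)\le\varepsilon_\Phi(\Pi)$. For $T\subseteq S$, write $\Phi$ as a matrix $M$ with rows indexed by $V_T$ and columns by $V_{S\setminus T}$, and let $\rho_T=MM^\top$. This matrix is positive semidefinite, has trace 1, and has largest eigenvalue $\omega_\Phi(T)$.

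For $\psi=\sqrt p$, the maximizing $\varphi_i$ can be taken nonnegative, so their squares are probability laws. Hence $\omega_\psi=(1-\delta)^2$ and

$$\delta(\Pi)\le\varepsilon_\psi(\Pi)\le2\,\delta(\Pi).\tag{2}$$

We use the soundness of the product test [8], in the form proved by Soleimanifar and Wright [10]: if $A$ is the union of a uniformly random subfamily of the clusters of $\Pi$, then $\mathbb E\operatorname{tr}\rho_A^2\le(2+\omega_\psi(\Pi)^2)/3$. Their $\omega$ allows complex $\varphi_i$, which makes no difference when $\psi\ge0$. So for $\psi=\sqrt p$,

$$\mathbb E\,[1-\operatorname{tr}\rho_A^2]\ge\delta(\Pi)/3.\tag{3}$$

Finally, let $Q_1,\dots,Q_m$ be orthogonal projections on $V_C$ that sum to the identity, acting trivially outside $C$. A *measurement on $C$* replaces $\Phi$ by $Q_j\Phi/\|Q_j\Phi\|$ with probability $\|Q_j\Phi\|^2$. This is only a rule for choosing a random vector, and all our algorithms are classical. Running times count real arithmetic operations, comparisons, square roots and biased coin flips.

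Section 3 constructs the random partition and shows how to sample it from data. Section 4 treats the MDL criterion, and Section 5 collects the bounds.

## 3 Random Single-Linkage: Merging pendant pairs

In Subsection 3.1 we find pairs that can safely be merged. In Subsection 3.2 we merge them repeatedly and analyze the outcome. In Subsection 3.3 we make the procedure efficient for data sets.

### 3.1 Pendant pairs

We begin with a substitute for submodularity. Its hypothesis and conclusion have the same threshold, so it can be applied any number of times without accumulating error.

**Lemma 1.** *If $\omega_\Phi(T)\ge3/5$ and $\varepsilon_\Phi(A)\le1/100$, then $\omega_\Phi(T\cap A)\ge3/5$ or $\omega_\Phi(T\setminus A)\ge3/5$.*

*Proof.* The angle $\arccos|\langle\Phi,\Phi'\rangle|$ is a metric on lines. In this metric, $\theta_\Phi(T)=\arccos\sqrt{\omega_\Phi(T)}$ is the distance from $\Phi$ to the vectors that factor across $T$. It is therefore 1-Lipschitz in $\Phi$. Let $\theta=\arccos\sqrt{3/5}$ and $\alpha=\arcsin(1/10)$. Direct evaluation gives

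$$\cos(\theta+\alpha)>0.7>\cos^2(\theta-\alpha).$$

Choose a unit vector $\Phi'$ that factors across $A$ and is within angle $\alpha$ of $\Phi$. For $\Phi'$ we have $\rho_T=\rho_{T\cap A}\otimes\rho_{T\setminus A}$, so

$$\omega_{\Phi'}(T\cap A)\;\omega_{\Phi'}(T\setminus A)=\omega_{\Phi'}(T)\ge\cos^2(\theta+\alpha).$$

One of the two sets, say $T'$, thus has $\omega_{\Phi'}(T')\ge\cos(\theta+\alpha)>\cos^2(\theta-\alpha)$. Then $\theta_{\Phi'}(T')\le\theta-\alpha$, and hence $\theta_\Phi(T')\le\theta$. □

**Corollary 2.** *Let $\mathcal P$ be a partition of $S$ with at least one marked block. Suppose that every two marked blocks are separated by a union of blocks $A$ with $\varepsilon_\Phi(A)\le1/100$. Then some union of blocks $T$ contains exactly one marked block and has $\omega_\Phi(T)\ge3/5$.*

*Proof.* Consider the unions of blocks that contain a marked block and have $\omega_\Phi\ge3/5$. The set $S$ is one of them. Choose one, $T$, with the fewest marked blocks. If it contains two, let $A$ separate them as in the hypothesis. Both $T\cap A$ and $T\setminus A$ contain a marked block, and both contain fewer than $T$. Lemma 1 then contradicts the choice of $T$. □

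Next we arrange that sets with exactly one marked block are far from factoring. Given any real unit tensor $\psi\in\bigotimes_sV_s$, let $\Psi=\psi\otimes\psi\otimes\psi$. We regard $\Psi$ as a tensor over $S$ whose space at $s$ is $V_s^{\otimes3}$.

For $T\subseteq S$, let $R_T$ cyclically shift the three factors at every $s\in T$. These orthogonal maps commute, have $R_T^3=1$, and satisfy $R_{T\cup T'}=R_TR_{T'}$ for disjoint $T,T'$. So the maps

$$P_T=(1+R_T+R_T^2)/3$$

are commuting orthogonal projections. For a unit vector $\Phi$ in this space, call $T$ *neutral* if $P_T\Phi=\Phi$ (equivalently, $R_T\Phi=\Phi$), and *charged* if $P_T\Phi=0$. Note that $S$ is neutral for $\Psi$.

**Lemma 3.** *If $S$ is neutral and $T$ is charged, then $\omega_\Phi(T)\le1/2$.*

*Proof.* Neutrality of $S$ says that $R_TMR_{S\setminus T}^\top=M$, so $R_T$ commutes with $\rho_T$. A top eigenvector $v$ of $\rho_T$ lies in the range of $M$. Since $P_TM=0$, we have $v+R_Tv+R_T^2v=0$. The equation $1+\lambda+\lambda^2=0$ has no real root, so $R_Tv$ is not a multiple of $v$. The top eigenvalue therefore has multiplicity at least two, while the trace is 1. □

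**Lemma 4.** *Suppose that $S$ is neutral, every block of $\mathcal P$ is neutral or charged, and at least one is charged. Then there are two charged blocks such that every union of blocks $A$ separating them has $\varepsilon_\Phi(A)>1/100$.*

*Proof.* If not, mark the charged blocks. Corollary 2 gives a union of blocks $T$ with $\omega_\Phi(T)\ge3/5$ that contains exactly one charged block $C$. The other blocks in $T$ are neutral, so $P_T\Phi=P_C\Phi=0$. This contradicts Lemma 3. □

Following [2], we call two such blocks a *pendant pair*.

### 3.2 Representing $k$-clusterings

To *test* a set $C$ is to measure with the projections $P_C$ and $1-P_C$. Afterwards $C$ is neutral or charged. Since the projections commute, every set that was already neutral or charged stays so. The procedure is as follows.

1. Let $\Phi=\Psi$, let $\mathcal P$ be the partition into singletons, and test each singleton.
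2. While some block is charged, merge a pendant pair and test the new block.
3. Output $\mathcal R=\mathcal P$.

Lemma 4 shows that step 2 can always be carried out, and there are at most $n-1$ merges. In the next lemma, $\rho_A$ refers to the original tensor $\psi$.

**Lemma 5.** *For every $A\subseteq S$, $\;\Pr[A\text{ splits }\mathcal R]\ge\frac23(1-\operatorname{tr}\rho_A^2)\ge\frac23\,\varepsilon_\psi(A)$.*

*Proof.* Every test commutes with $P_A$, so $\|(1-P_A)\Phi\|^2$ is a martingale with values in $[0,1]$. At the end all blocks are neutral, so its final value is zero unless $A$ splits $\mathcal R$. The probability of a split is therefore at least its initial value. With $M$ the matrix of $\psi$,

$$\langle\Psi,R_A\Psi\rangle=\sum_{a_1,a_2,a_3}\ \sum_{b_1,b_2,b_3}\ \prod_{i\bmod 3}M(a_i,b_i)\,M(a_{i+1},b_i)=\operatorname{tr}\rho_A^3,$$

and the same holds for $R_A^2$. So the initial value is $\frac23(1-\operatorname{tr}\rho_A^3)$. Finally, $\operatorname{tr}\rho_A^3\le\operatorname{tr}\rho_A^2\le\omega_\psi(A)$. □

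For the other direction we need a known monotonicity property [11], whose short proof we include.

**Lemma 6.** *A measurement on a subset of one cluster of $\Pi$ does not increase $\varepsilon_\Phi(\Pi)$ in expectation.*

*Proof.* Say the cluster is $S_1$, and let $\Phi_j$ be the outcomes. Take optimal $\varphi_2,\dots,\varphi_k$ for $\Phi$, and let $v$ be the contraction of $\Phi$ with $\varphi_2\otimes\dots\otimes\varphi_k$. The same contraction of $Q_j\Phi$ is $Q_jv$. Hence

$$\omega_\Phi(\Pi)=\|v\|^2=\sum_j\|Q_jv\|^2\le\sum_j\|Q_j\Phi\|^2\,\omega_{\Phi_j}(\Pi).\qquad\square$$

**Lemma 7.** *For every clustering $\Pi$, $\;\Pr[\Pi\text{ splits }\mathcal R]\le300\,\varepsilon_\psi(\Pi)$.*

*Proof.* Stop the procedure just before it first merges blocks lying in different clusters. Such a merge occurs exactly when $\Pi$ splits $\mathcal R$. Until then every tested set lies in one cluster, so $\varepsilon_\Phi(\Pi)$ is a nonnegative supermartingale by Lemma 6.

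If we do stop, some cluster $S_i$ is a union of blocks that separates a pendant pair. At that moment $\varepsilon_\Phi(\Pi)\ge\varepsilon_\Phi(S_i)>1/100$. The number of steps is bounded, so by optional stopping this has probability at most

$$100\,\varepsilon_\Psi(\Pi)\le100\,(1-\omega_\psi(\Pi)^3)\le300\,\varepsilon_\psi(\Pi).\qquad\square$$

**Theorem 8.** *For every joint law of finitely many finite-valued variables, there is a random partition $\mathcal R$ such that, for all clusterings $\Pi$,*

$$\tfrac29\,\delta(\Pi)\le\Pr[\Pi\text{ splits }\mathcal R]\le600\,\delta(\Pi).$$

*Proof.* Run the procedure on $\psi=\sqrt p$. The upper bound follows from Lemma 7 and (2). If a union of clusters $A$ splits $\mathcal R$, then so does $\Pi$. Averaging Lemma 5 over such $A$ and applying (3) gives the lower bound. □

Taking expectations now transfers inequalities from single linkage to $\delta$.

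**Corollary 9.** *Let $a_i,b_j\ge0$. If $\sum_ia_i\mathbf 1[\Pi_i\text{ splits }\mathcal R]\le\sum_jb_j\mathbf 1[\Pi'_j\text{ splits }\mathcal R]$ for every partition $\mathcal R$, then $\sum_ia_i\,\delta(\Pi_i)\le2700\sum_jb_j\,\delta(\Pi'_j)$.*

Here are two instances. First, the common refinement $\Pi$ of $\Pi_1,\dots,\Pi_m$ splits $\mathcal R$ only if some $\Pi_j$ does (compare Lemma 5 of [1]). Hence $\delta(\Pi)\le2700\sum_j\delta(\Pi_j)$. Any number of approximate independence statements about clusterings of $S$ can thus be made exactly true at once, at a cost proportional to the sum of their errors.

Second, a random choice gives $m=O(\log n)$ sets $A_j$ such that each pair of variables is separated by at least $m/3$ of them. If $\Pi_0$ is the clustering into singletons, then for every $p$,

$$\frac1m\sum_j\delta(A_j)\le\delta(\Pi_0)\le\frac{8100}m\sum_j\delta(A_j).$$

Both instances fail for description length. For $n$ copies of one fair bit, every 2-clustering wastes one bit, while $\Pi_0$ wastes $n-1$.

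Lemmas 5 and 7 do not use nonnegativity, so they also cover pure quantum states. For a complex unit tensor $\psi$, the operator $\psi\psi^*$ is a real unit tensor over the spaces of Hermitian matrices. Its matrix $\rho_A$ has eigenvalues $\lambda_i\lambda_j$, where the $\lambda_i$ are the eigenvalues of the reduced state of $\psi$ on $A$. The resulting split probability for $A$ lies between $\frac23$ and $600$ times the linear entropy $1-\sum_i\lambda_i^2$.

### 3.3 Generating the partition from data

Now let $p$ be the empirical law of $N\ge2$ rows. We will reduce the number of variables to $O(\log N)$ before running the procedure.

Call a law $q$ on sign vectors *symmetric* if $q(\sigma)=q(-\sigma)$. Let $\sigma^A$ be $\sigma$ with the signs in $A$ negated, and put

$$g_q(A)=1-\sum_\sigma\sqrt{q(\sigma)\,q(\sigma^A)}.$$

Call $A$ *cheap* if $\varepsilon_{\sqrt q}(A)\le1/100$. Two coordinates are in the same *group* if no cheap set separates them.

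**Lemma 10.** *Let $q$ be symmetric and given by a list of at most $N$ support points. Then $g_q(A)\le2\,\varepsilon_{\sqrt q}(A)$ for all $A$. There are at most $25\log_2N$ groups, and they can be found in polynomial time.*

*Proof.* Write $\varepsilon=\varepsilon_{\sqrt q}(A)$. The inequality is trivial if $\varepsilon\ge1/2$. Otherwise the top eigenvalue of $\rho_A$ is simple and has a nonnegative eigenvector. By symmetry, $\rho_A$ commutes with the permutation matrix $F$ that negates $\sigma_A$, so $F$ fixes this eigenvector. Therefore $1-g_q(A)=\operatorname{tr}(\rho_AF)\ge(1-\varepsilon)-\varepsilon$.

In particular a cheap set has $g_q(A)<1$, so it is the set of coordinates on which two support points disagree. There are at most $N^2$ such sets. Each is checked by testing whether $0.99I-\rho_A$, restricted to the at most $N$ relevant rows and columns, is positive definite. This finds the groups.

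Choose one representative from each group, and let $Z$ be any nonempty set of representatives. Marginalization does not increase Hellinger distance, so any two members of $Z$ are separated by a set that is cheap for the marginal $q_Z$. Corollary 2, with all singletons marked, gives $s\in Z$ with $\omega_{\sqrt{q_Z}}(\{s\})\ge3/5$.

Let $\pi=\Pr[\sigma_s=1\mid\sigma_{Z\setminus s}]$. The $2\times2$ matrix $\rho_{\{s\}}$ has diagonal entries $1/2$ and off-diagonal entries $\mathbb E\sqrt{\pi(1-\pi)}$, so this expectation is at least $1/10$. Binary entropy is at least $4\pi(1-\pi)$ bits, and Jensen's inequality gives $H(\sigma_s\mid\sigma_{Z\setminus s})\ge1/25$ bits. Remove the representatives one at a time in this way. By the chain rule, their number is at most $25H(\sigma)\le25\log_2N$. □

**Theorem 11.** *If $p$ is the empirical law of $N$ rows, we can sample, in time polynomial in $n$ and $N$, a partition $\mathcal R$ such that, for all $\Pi$,*

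$$\tfrac19\,\delta(\Pi)\le\Pr[\Pi\text{ splits }\mathcal R]\le1200\,\delta(\Pi).$$

*Proof.* Draw two independent rows $x,y$. Let $U$ list the unordered pairs $\{x_s,y_s\}$, and let $\Delta=\{s:x_s\ne y_s\}$. For $s\in\Delta$, let the sign $\sigma_s$ record whether $x_s$ precedes $y_s$ in a fixed order of the alphabet. The law $q$ of $\sigma$ given $U$ is symmetric and has at most $N$ support points. It is found by scanning all pairs of rows.

Find the groups of $q$ and choose a representative $r(s)$ for the group of each $s$. Let $W$ list the products $\sigma_s\sigma_{r(s)}$, and let $q'$ be the law of the representatives' signs given $U$ and $W$. This law is again symmetric. Run the procedure of Subsection 3.2 on $\sqrt{q'}$. In its output, replace each representative by its group, and add the elements outside $\Delta$ as singletons.

With $b\le25\log_2N$ groups, the procedure works in dimension $8^b$ and finds each pendant pair by examining at most $2^b$ sets. So the running time is polynomial. In the rest of the proof, sets and clusterings are restricted to $\Delta$, or to the representatives, as needed.

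For the upper bound, conditioning on $U$ amounts to one measurement on each singleton, applied to $\sqrt p\otimes\sqrt p$. By Lemma 6 and (2), $\mathbb E\,\varepsilon_{\sqrt q}(\Pi)\le4\delta(\Pi)$. Now fix $U$. If $\Pi$ separates two members of a group, then $\varepsilon_{\sqrt q}(\Pi)>1/100$. If it does not, then conditioning on $W$ consists of measurements inside clusters, and Lemmas 6 and 7 apply. In both cases the conditional probability of a split is at most $300\,\varepsilon_{\sqrt q}(\Pi)$.

For the lower bound, exchanging $x_A$ and $y_A$ preserves $U$ and negates $\sigma_A$. With $B=S\setminus A$ and $\rho_A$ referring to $\sqrt p$, this gives

$$\mathbb E\,g_q(A)=1-\sum_{x,y}\sqrt{p(x)\,p(y)\,p(y_A,x_B)\,p(x_A,y_B)}=1-\operatorname{tr}\rho_A^2 .$$

Again fix $U$. If $A$ separates two members of a group, it splits $\mathcal R$ with probability $1\ge g_q(A)$. Otherwise negating $\sigma_A$ preserves $W$, so $g_q(A)=\mathbb E[g_{q'}(A)\mid U]$. By Lemmas 5 and 10, the probability of a split given $U$ and $W$ is at least $g_{q'}(A)/3$. Thus $\Pr[A\text{ splits }\mathcal R]\ge\frac13(1-\operatorname{tr}\rho_A^2)$, and (3) completes the proof. □

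**Corollary 12.** *For each fixed $k$, there is a randomized polynomial time algorithm that, given a data set, finds with probability at least $2/3$ a $k$-clustering whose value of $\delta$ is within a universal constant factor of the minimum.*

*Proof.* If $\delta(\Pi)>0$, some cluster $A$ is not independent of its complement. Then $p$ and $p_A\times p_{S\setminus A}$ differ by at least $N^{-2}$ at some point, and (1) gives $\delta(\Pi)\ge1/(72N^4)$. Draw $O(N^4n\log k)$ partitions using Theorem 11. By Chernoff and union bounds, with probability at least $9/10$ the split frequencies of all $k$-clusterings are within a factor 2 of their expectations.

Minimizing the number of sampled partitions that a $k$-clustering splits is the hedge $k$-cut problem. For fixed $k$ it has a randomized polynomial time approximation scheme [12]. □

## 4 MDL Clustering

On 2-clusterings, minimizing description length is the same as minimizing the mutual information $I(A)=I(A;S\setminus A)$ [1]. We compare $I$ with $\delta$ using the standard inequalities (see [13])

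$$2h^2(p,q)\le\mathrm{KL}(p\|q)\le2\,\bigl(2+\ln\max_x p(x)/q(x)\bigr)\,h^2(p,q).\tag{4}$$

**Theorem 13.** *For the empirical law of $N\ge2$ rows, $I$ is approximated on all 2-clusterings by a conic combination of single-linkage costs within a factor $O(\log N)$. For infinitely many $N$, some data set requires a factor $\Omega(\log N/\log\log N)$.*

*Proof.* For an empirical law, $p/(p_A\times p_{S\setminus A})\le N$. So (1), (4) and Theorem 8 give, in nats,

$$\tfrac1{300}\Pr[A\text{ splits }\mathcal R]\le I(A)\le81\,(2+\ln N)\Pr[A\text{ splits }\mathcal R].$$

For the lower bound, let $r=2^d\ge8$ and $N=2^r$. Index both rows and variables by $\mathbb F_2^r$, and let variable $v$ take the value $\langle v,x\rangle$ in row $x$. If $|A|\le r$, the complement of $A$ spans $\mathbb F_2^r$, so $I(A)$ equals the rank of $A$ in bits.

Let $A$ consist of $r$ independent uniform points. The $i$th lies in the span of the earlier ones with probability at most $2^{i-1-r}$, so $\mathbb E\,I(A)\ge r-1$. Let $A'$ consist of the points $u_0+\sum_ic_iu_i$ for $c\in\mathbb F_2^d$, where $u_0,\dots,u_d$ are independent and uniform. These $r$ points are uniform and pairwise independent, and $I(A')\le d+1$.

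Fix a partition $\mathcal R$. Let $Z$ be the union of its non-singleton blocks, and let $\mu=r|Z|/N$. The set $A$ splits $\mathcal R$ with probability at most $\min(1,\mu)$. By the second moment method, $A'$ meets $Z$ with probability at least $\mu/(1+\mu)\ge\frac12\min(1,\mu)$.

Assign to each $z\in Z$ another element $z'$ of its block. The probability that $A'$ contains both $z$ and $z'$ for some $z$ is at most $|Z|r^2/N^2$. Since $r^2\le N/4$, this is at most $\frac14\min(1,\mu)$. If $A'$ meets $Z$ and contains no such pair, it splits $\mathcal R$. Therefore

$$\Pr[A\text{ splits }\mathcal R]\le4\Pr[A'\text{ splits }\mathcal R].$$

Every conic combination $G$ thus has $\mathbb E\,G(A)\le4\,\mathbb E\,G(A')$. If $G\le I\le DG$, it follows that $r-1\le4D(d+1)$. □

For Gaussian models there is no logarithmic loss, once $I$ is truncated.

**Corollary 14.** *For every nonsingular Gaussian model, $\min(1,I)$ is approximated on all 2-clusterings by a conic combination of single-linkage costs within a universal constant factor.*

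*Proof.* Quantize each variable using nested finite partitions that generate the Borel sets. Hellinger distances between the quantized laws converge to those between the original laws. The laws of the partitions given by Theorem 8 lie in a compact simplex. So by (1), a subsequential limit has split probabilities between $\frac2{81}$ and $600$ times $h^2(p,p_A\times p_{S\setminus A})$.

Let $c_i$ be the canonical correlations across $A$. Then $I(A)=-\frac12\sum_i\ln(1-c_i^2)$, and the squared Hellinger distance is $1-e^{-\beta}$, where

$$\beta=\sum_i\Bigl[-\tfrac14\ln(1-c_i^2)+\tfrac12\ln(1-c_i^2/4)\Bigr].$$

Since $\frac14\ln(1-t)\le\ln(1-t/4)\le0$ on $[0,1)$, we have $I(A)/4\le\beta\le I(A)/2$. Hence $1-e^{-\beta}$ is within constant factors of $\min(1,I(A))$. □

## 5 Results

Table 1 lists the factors within which each criterion is a conic combination of single-linkage costs. The last row is the general bound that follows from earlier work.

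| Criterion | Model | Clusterings | Factor |
|---|---|---|---|
| $\delta$ | any finite-valued law | all | 2700 |
| $\delta$ | $N$ rows, sampled in polynomial time | all | 10800 |
| $I$ | $N$ rows | 2 clusters | $O(\log N)$; worst case $\Omega(\log N/\log\log N)$ |
| $\min(1,I)$ | nonsingular Gaussian | 2 clusters | $O(1)$ |
| $I$ (from [4]) | any finite-valued law | 2 clusters | $n-1$ |

Table 1: Approximating generative criteria by single-linkage criteria.

## 6 Conclusions

When dependence is measured in Hellinger distance, the generative criterion of any finite-valued model is an average of single-linkage criteria up to a universal constant. Pendant pairs, which allow one algorithm to handle both criteria in [1], also supply the proof. The same statement is false for mutual information, and Theorem 13 determines its loss on data sets up to a factor $\log\log N$.

We have not optimized the constants, and the polynomial in Theorem 11 has too high a degree for practical use. We do not know how to sample the partition efficiently for general models with exponentially large support. We also leave open whether $\mathcal R$ can always be taken to be the components of a hypergraph with independently sampled edges, with only a constant loss.
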